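# Local Learning with Two Parameters per Nat in Gaussian Random-Basis Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning trains each module of a network without messages from later modules, and it usually falls short of global back-propagation (BP). We ask how much of this shortfall is forced by gradient isolation and how much comes from unreconciled local losses. We study networks whose weights are trained combinations of frozen Gaussian directions. Let $D$ be the negative log-probability that Gaussian weights fit the training set.

For every architecture, a forward-only rule fits the data with $(2+\varepsilon)D$ trained parameters, up to a small weight tolerance, once $D$ exceeds a polynomial in the depth and in logarithmic factors. This rule chooses how many parameters each layer receives and need not be efficient. It follows that isolation costs at most a logarithmic factor over BP, plus an additive term of that polynomial size.

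For linearized residual networks with a convex target and many equal modules, $2D$ is the exact threshold. One gradient step per module attains it, and no forward-only rule does better. Near-optimal finite-precision rules must align with local gradients that are reconciled in expectation. On orthonormal inputs, the resulting capacity is $1/(2\ln 2)$ bits per parameter, against 2 bits for BP with binary labels.

## 1. Introduction

BP stores the activations of the whole network and makes every layer wait for all later ones. Local learning avoids both costs by giving each gradient-isolated module its own loss (Belilovsky et al., 2019; 2020; Wang et al., 2021). Its accuracy tends to fall as the number of modules grows.

Yang et al. (2024) attribute this drop to disagreement between the gradients of neighboring local losses. Their successive gradient reconciliation (SGR) penalizes the disagreement, and they prove a two-layer convergence bound in which the disagreement appears as an error term. An upper bound for one algorithm leaves two questions open. What is the best that any local method can do? Is reconciliation needed to do it?

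In this paper, we answer both questions in terms of the number of trained parameters. We use the random-basis parametrization, in which each weight vector is a trained combination of frozen Gaussian directions. It gives isolation a precise meaning: a module must fix its coefficients without knowing the directions of later modules. We place no restriction on its loss, head, memory or computation.

The relevant quantity is the code length $D$ of the labels under the Gaussian weight prior. The optimal local loss is the code length that remains when the rest of the network is drawn at random. Each parameter can remove half a nat of it. The gradients of these losses satisfy the condition of SGR after averaging over the next module.

Our contributions are the following.

- For arbitrary nonlinear architectures and sufficiently large $D$, we construct a forward-only rule that uses $(2+\varepsilon)D$ parameters and allocates them to layers as it proceeds. Up to an additive term, this is within a logarithmic factor of every end-to-end method that fits with a weight tolerance.
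- For linearized residual networks with any convex target and sufficiently many equal modules, we prove that $2D$ is the sharp threshold. Misalignment with the reconciled gradient adds to this cost.
- In the same linearized model, we give a data set of $2n$ points on which BP needs at most about $n$ parameters and reconciled local learning needs about $2n^{5/4}$. Local cross-entropy minimization needs $\Omega(e^{n^{1/4}})$.

## 2. Related Work

**Local learning.** Belilovsky et al. (2020) prove convergence of simultaneous local training under a summable-drift assumption. Yang et al. (2024) replace drift by gradient mismatch, and our notion of reconciliation is an averaged form of theirs. Wu et al. (2026) analyze drift and representation collapse for Forward-Forward. These results concern particular algorithms. Synthetic gradients (Jaderberg et al., 2017) use backward messages and lie outside our model.

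**Random bases and code length.** Training in a random subspace was studied by Li et al. (2018) and is used for fine-tuning by Koohpayegani et al. (2024). When all directions are known, thresholds for convex problems follow from Cover (1965), Gordon (1988) and Amelunxen et al. (2014); see also Larsen et al. (2022). The quantity $D$ appears in the generalization bounds of Valle-Pérez et al. (2019). Havasi et al. (2019) encode weights at a cost near their relative entropy by selecting among exponentially many random candidates. Here every direction that is inspected counts as a parameter.

**Online Gaussian problems.** The closest mathematical work is on online vector balancing (Fiedler et al., 2026) and the online binary perceptron (Jo & Lee, 2026). There the coefficients are signs, the constraints are coordinatewise, and the limit is a Brownian control problem. Fiedler et al. bound that limit using relative entropy and the Föllmer drift. With real coefficients, we show that entropy is the exact answer for every convex target, with non-asymptotic bounds. We use the drift of Föllmer (1985), as presented by Lehec (2013). Bounding its discretization error through its martingale structure is familiar from diffusion models (Benton et al., 2024).

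## 3. Method

Sec. 3.1 states the two main theorems. Sec. 3.2 describes the optimal local losses and shows that their gradients are necessary. Sec. 3.3 compares with BP, and Sec. 3.4 shows what can happen without reconciliation.

Throughout, $\gamma$ is the standard Gaussian measure and $\xi,\xi_l$ are independent standard Gaussian vectors. Norms are Euclidean, logarithms are natural, and $C,c>0$ are absolute constants.

### 3.1 Theoretical Result

Consider a network $x_l=f_l(x_{l-1};W_l)$, $1\le l\le L$, with arbitrary layers and weights $W_l\in\mathbb R^d$.

**Assumption 3.1 (Gaussian bases).** Each $W_l$ equals $\sum_j a_jg_j$, summed over the directions assigned to layer $l$. The directions $g_j\sim N(0,I_d)$ are independent and frozen. The coefficients are trained, with $\sum_j a_j^2\le1$ in each layer. The total number of directions is $P$.

**Assumption 3.2 (Gradient isolation).** The directions are listed in order of depth and cut into consecutive modules. The final coefficients of a module depend only on the data, the architecture, independent randomness, and the directions of this and earlier modules.

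We call such a rule *forward-only*. Greedy and non-greedy training are forward-only, with any auxiliary heads and with or without SGR.

Let $B\subset\mathbb R^{Ld}$ be a Borel set of acceptable weights, such as those that fit all training labels. Its *code length* is
$$
D(B)=\inf_{r\in(0,1]^L}-\log\Pr\big[(r_1\xi_1,\dots,r_L\xi_L)\in B\big].
$$

**Theorem 3.3 (Any architecture).** *Let $\varepsilon,\delta,m\in(0,\frac12)$, $D>\max\{D(B),2\}$ and $\Lambda=\log\frac{dLD}{m\delta}$. Suppose that $D\ge C\big(L\Lambda/(\varepsilon\delta)\big)^{11}$. There is a forward-only rule that, with probability at least $1-\delta$, uses*
$$P\le(2+\varepsilon)D$$
*directions and returns weights within distance $m$ of $B$. Its modules have a common size $O(\Lambda/\varepsilon^2)$. It decides when a layer has enough modules without seeing any later direction.*

For the converse we consider the linearized residual network
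$$
z_k(x)=z_{k-1}(x)+\langle G_ka_k,\phi(x)\rangle,\qquad 1\le k\le K.
$$
Here $\phi$ is a fixed feature map, $G_k\in\mathbb R^{d\times p}$ holds the directions of module $k$, and $P=Kp$. This is the case $L=1$, with partial weights $w_k=\sum_{j\le k}G_ja_j$. Correct classification defines a convex target, as does any upper bound on a convex training loss.

**Theorem 3.4 (Sharp threshold).** *Let $B\subset\mathbb R^d$ be closed and convex with nonempty interior. Let $m,\delta\in(0,\frac12)$ and $\Lambda=\log\frac{dP}{m\delta}$, and suppose that $\eta:=C\Lambda^{3/2}/\sqrt K\le\frac12$.*

*(a) If $(1-\eta)P>2D(B)$, then rule (3) below gives $\operatorname{dist}(w_K,B)\le m$ with probability at least $1-\delta$.*

*(b) If $(1+\eta)P<2D(B)$, then for every forward-only rule the ball of radius $m$ around $w_K$ lies in $B$ with probability at most $\delta$.*

The dimension and tolerance enter only through a logarithm, and nothing is assumed about the kernel or the labels. Part (b) shows that the constant 2 in Theorem 3.3 cannot be lowered in general.

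### 3.2 Gradient Reconciliation in Expectation

Starting from a final loss $\mathcal L_L$ on the training set, define local losses by
$$e^{-\mathcal L_{l-1}(x)}=\mathbb E\,e^{-\mathcal L_l(f_l(x;\xi))}.$$
They involve no downstream weights. Whenever differentiation under the expectation is valid,
$$
\nabla\mathcal L_{l-1}(x)=\mathbb E_{W\sim\nu}\big[\nabla_x\mathcal L_l(f_l(x;W))\big],
\qquad \nu(dW)\propto e^{-\mathcal L_l(f_l(x;W))}\gamma(dW).
\tag{1}
$$
SGR asks for this equality at the realized weights of layer $l$. Equation (1) asks for it only on average over their posterior. The rule in Theorem 3.3 samples these posteriors successively, up to tolerance $m$, with the indicator of $B$ as the likelihood.

In the linearized network, the local losses are
$$V_t(w)=-\log\Pr[w+\sqrt t\,\xi\in B],$$
where $t$ is the squared coefficient norm still to be spent. For $r^2<t$, equation (1) becomes
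$$
\nabla V_t(w)=\mathbb E_{x\sim\nu}\nabla V_{t-r^2}(w+rx),
\qquad \nu(dx)=e^{V_t(w)-V_{t-r^2}(w+rx)}\gamma(dx).
\tag{2}
$$

A single gradient step per module suffices here. Put $\kappa=\sqrt{\Lambda/K}$ and $\sigma=e^{-\Lambda}$, and choose $t_0\le1$ with $2V_{t_0}(0)\le(1-\eta)P$. Let $u_k$ be the unit vector along $\nabla V_{t_{k-1}}(w_{k-1})$, chosen arbitrarily if this gradient vanishes. Let $h_k=G_k^\top u_k$ and set
$$
a_k=-r_k\frac{h_k}{|h_k|},\qquad
r_k^2=\min\Big\{\frac{|h_k|^2}{|\nabla V_{t_{k-1}}(w_{k-1})|^2},\ \frac{\kappa t_{k-1}}{1+\kappa},\ t_{k-1}-\sigma^2\Big\},
\tag{3}
$$
with $t_k=t_{k-1}-r_k^2$. Once $t_k\le\sigma^2$, all remaining coefficients are zero.

The next result shows that any other direction of update wastes parameters. For an arbitrary rule, let $T$ be the least multiple of $\sigma^2$ with $T\ge\sum_k|a_k|^2+\sigma^2$. Put $t_k=T-\sum_{j\le k}|a_j|^2$ and define $u_k,h_k$ as above. Let $\theta_k$ be the angle between $a_k$ and $h_k$, with $\theta_k=\pi/2$ if $a_k=0$.

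**Proposition 3.5.** *In the setting of Theorem 3.4, consider a forward-only rule whose coefficients are multiples of $\sigma^2$ and satisfy $\sum_k|a_k|^2\le1-2\sigma^2$. Outside an event of probability $\delta/2$, if the ball of radius $m/2$ around $w_K$ lies in $B$, then*
$$
2D(B)+\sum_{k=1}^K|h_k|^2\sin^2\theta_k\le(1+\eta)P.
\tag{4}
$$

Each $|h_k|^2$ is typically of size $p$. A module at angle $\theta_k$ to the reconciled gradient thus loses about a fraction $\sin^2\theta_k$ of its parameters.

### 3.3 Local Training and Global BP

An end-to-end method may choose all coefficients after seeing all directions. This knowledge has limited value in any architecture.

**Proposition 3.6.** *Let $F\subset\mathbb R^{Ld}$ be closed and $m,\delta\in(0,\frac12)$. Fix an allocation of $P_0$ directions, with at least one per layer. Suppose that, with probability at least $1/2$, some admissible coefficients give weights whose $2m$-ball lies in $F$. Put $\Lambda_0=\log\frac{dP_0}{m\delta}$. Then a forward-only rule, choosing its own allocation, returns weights in $F$ using at most*
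$$CP_0\Lambda_0+C(L\Lambda_0/\delta)^{11}$$
*directions, with probability at least $1-\delta$.*

For classification in the linearized network, both thresholds are explicit. The target is a cone $A=\{w:\langle\psi_i,w\rangle\ge0\text{ for all }i\}$, where the $\psi_i$ are unit label-signed features. Assume that some unit vector $u_*$ attains a best margin $\mu>0$. Define
$$
D=-\log\gamma(A),\qquad P_{\rm BP}=\mathbb E\operatorname{dist}(\xi,A)^2 .
$$

**Local threshold.** Take $m\le\mu$. Margin $m$ means that the $m$-ball lies in $A$, so Theorem 3.4(b) applies to $A$. Part (a), applied to $B=A+(2m/\mu)u_*$, gives margin $m$, and Lemma B.1 gives $\sqrt{D(B)}\le\sqrt D+\sqrt2$. The threshold is therefore $(2+o(1))D$ when $D\to\infty$ and $K/\Lambda^3\to\infty$.

**BP threshold.** This part is known. Let $G=[G_1,\dots,G_K]$. The cone $\mathcal C$ generated by the $\psi_i$ has statistical dimension $P_{\rm BP}$. By the minimax theorem and Gordon (1988), with probability at least $1-e^{-x^2/2}$ the best margin is
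$$
\min_{v\in\operatorname{conv}\{\psi_i\}}|G^\top v|\ge\mu\big(\sqrt{P-1}-\sqrt{P_{\rm BP}}-x\big).
$$
Gradient descent on the global cross-entropy approaches this margin (Soudry et al., 2018; Lyu & Li, 2020). Conversely, if $P\le P_{\rm BP}-x$, then $\ker G^\top$ meets $\mathcal C\setminus\{0\}$ with probability at least $1-4e^{-x^2/(8(P_{\rm BP}+x))}$ (Amelunxen et al., 2014). No positive margin is then possible.

The inequality $P_{\rm BP}\le2D$ is an instance of the transport inequality of Talagrand (1996). Its slack is the leading-order cost of gradient isolation.

### 3.4 Justification

Ordinary local learning gives every module the same classification loss. We show that this can be far from optimal. Take the $2n$ signed features $\psi_{\pm j}=\alpha e_0\pm e_j\in\mathbb R^{n+1}$, which have a common norm, and let $\mathcal L(w)=\sum_{j,\pm}\log(1+e^{-\langle\psi_{\pm j},w\rangle})$. For a common weight decay $\lambda\ge0$, set
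$$
a_k=\arg\min_a\ \mathcal L(w_{k-1}+G_ka)+\tfrac\lambda2|a|^2 .
\tag{5}
$$
This is both the outcome of exact greedy training and the stationary point of non-greedy training.

**Proposition 3.7.** *Let $\alpha\le1/n$, $\delta\in(0,\frac12)$ and $C\log\frac1{\alpha\delta}\le p\le n/64$. If $P<1/(2400\alpha)$, then for each $\lambda\ge0$, rule (5) misclassifies a training point with probability at least $1-\delta$.*

## 4. Examples

Table 1 gives the number of parameters needed in the linearized network, to leading order as $n\to\infty$ with $\delta$ fixed and $m=\mu$. The first two rows assume $K/\log^3n\to\infty$. The last row takes $\alpha=e^{-n^{1/4}}$ and $p=\lceil n^{1/3}\rceil$.

**Table 1.** Parameters needed to fit the training set.

| Data | Global BP | Best forward-only rule |
|---|---|---|
| $n$ orthonormal inputs, 2 classes | $n/2$ | $2n\log2$ |
| $n$ orthonormal inputs, $J$ classes | $(2-o_{J\to\infty}(1))\,n\log J$ | $2n\log J$ |
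| Data of Sec. 3.4 | at most $n$ | $2n^{5/4}$ |

### 4.1 Orthonormal Inputs

For $J$ classes, view $w$ as a $(J-1)\times n$ matrix followed by a fixed equiangular tight frame head. Under Gaussian weights, the predicted labels are independent and uniform. Hence $D=n\log J$ for every labeling. Mapping each input to its class vector shows that $\mu\ge1/\sqrt{2n}$.

Local learning therefore stores half a nat, or $1/(2\ln2)\approx0.72$ bits, per parameter. For two classes, $P_{\rm BP}=n/2$, so isolation costs a factor $4\ln2\approx2.77$. The optimal local loss is then a probit loss whose scale decreases with depth:
$$V_t(w)=-\sum_i\log\Phi\big((\langle\psi_i,w\rangle-2m)/\sqrt t\big).$$

The cost factor tends to 1 as $J\to\infty$. Indeed, $P_{\rm BP}/n$ is the expected squared distance from $\xi\in\mathbb R^J$ to the set where the first coordinate is largest. With probability tending to one, $J^{\Omega(\epsilon)}$ coordinates exceed $(1-\epsilon)\sqrt{2\log J}$. One must either raise the first coordinate to $(1-2\epsilon)\sqrt{2\log J}$ or lower all of these by $\epsilon\sqrt{2\log J}$. Thus $P_{\rm BP}/n\ge(2-o(1))\log J$, and Talagrand's inequality gives the matching upper bound.

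### 4.2 Small Margins

For the data of Sec. 3.4, $A=\{w:|w_j|\le\alpha w_0\text{ for all }j\ge1\}$. Conditioning on $w_0$ gives
$$\tfrac17(\alpha/2)^n\le\gamma(A)\le(\alpha\sqrt n)^n.$$
For the parameters of Table 1, $D\sim n\log(1/\alpha)=n^{5/4}$, while $P_{\rm BP}\le n+1$. At the threshold, $K\asymp n^{11/12}\gg\Lambda^3\asymp n^{3/4}$, so Theorem 3.4 applies.

With small modules, a factor of order $\log(1/m)$ over BP is therefore unavoidable. By Proposition 3.7, rule (5) needs $\Omega(e^{n^{1/4}})$ parameters on the same data.

## 5. Conclusion

In Gaussian random-basis networks, two parameters per nat suffice for forward-only training once the code length is large enough. For convex targets and many equal modules, this rate is exact, and attaining it requires alignment with gradients that are reconciled in expectation. In this model the unavoidable cost of isolation is logarithmic in the inverse margin, while the cost of unreconciled losses can be polynomial in it. Approximating the reconciled losses efficiently in nonlinear networks remains open.

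## Impact Statement

This work is theoretical. It may inform the design of memory-efficient training methods, and we foresee no specific risk from it.

## A. Proof of Theorem 3.3

We first state two lemmas and then give the proofs.

Let $X$ be a Brownian motion in $\mathbb R^d$ on $[0,L]$, and let $W_l=X_l-X_{l-1}$. Let $\chi(W)\in[0,1]$ have mean $e^{-D_0}$, with $D_0\le D$. Let $Q$ be the measure with density $e^{D_0}\chi(W)$, and put $U_s=-\log\mathbb E[\chi(W)\mid\mathcal F_s]\ge0$.

We use the standard description of the Föllmer drift on each unit interval (Föllmer, 1985; Lehec, 2013). Under $Q$ we have $dX_s=v_s\,ds+dZ_s$, where $Z$ is a Brownian motion. On $[l-1,l)$, the drift $v_s=\mathbb E_Q[X_l-X_s\mid\mathcal F_s]/(l-s)$ is a continuous martingale. Moreover,
$$
U_s-U_{s'}=\int_s^{s'}v\cdot dZ+\frac12\int_s^{s'}|v|^2,\qquad
\mathbb E_Q\int_0^L|v|^2\le2D,\qquad \mathbb E_QU_s\le D.
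\tag{6}
$$
Consider a step from $s$ to $s+\Delta$ within one layer, with $\Delta$ known at time $s$. The normalized increment $(X_{s+\Delta}-X_s)/\sqrt\Delta$ has conditional density $R=e^{U_s-U_{s+\Delta}}$ with respect to $\gamma$.

**Lemma A.1.** *Let $\Omega_0=\{\sup_sU_s\le2D\}$.*

*(i) $(l-s)|v_s|^2\le2U_s$ for $s\in[l-1,l)$, and $Q(\Omega_0^c)\le e^{-D}$.*

*(ii) If $\Delta\le\rho(l-s)$ and $\rho\le\frac12$, then $Q(\log R>4\rho D+x,\ \Omega_0\mid\mathcal F_s)\le e^{-x^2/(16\rho D)}$.*

*(iii) $Q\big(|X_l-X_{l-\sigma^2}|>\sigma(\sqrt d+2\sqrt D)\big)\le e^{-D}$ for $0<\sigma<1$.*

**Lemma A.2.** *Let $2\le\lambda\le H\le e^\lambda$ and $\sigma=e^{-\lambda}$. Let $\pi$ have density at most $e^H$ with respect to $\gamma$. There is a procedure that reads directions one at a time, fixes each coefficient at once, and reads at most $CH\lambda^2$ directions in expectation. It produces $x\sim\pi$ and $\hat x=\sum_j a_jg_j$ with $\sum_j a_j^2\le1$ and*
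$$\Pr\big[|x-\hat x|>\sigma(\sqrt d+2\sqrt H)\big]\le3\sigma.$$

**Proof of Lemma A.1.** Given $\mathcal F_s$, the $Q$-law of $(X_l-X_s)/\sqrt{l-s}$ has density at most $e^{U_s}$. Its relative entropy is therefore at most $U_s$. It is also at least half the squared norm of the mean, which gives the first claim. The second is the maximal inequality for the $Q$-supermartingale $e^{U_s-D_0}$.

On $\Omega_0$, part (i) bounds $\int|v|^2$ over the step by $8\rho D$. Part (ii) follows from (6) and the exponential martingale inequality. The event in (iii) has Wiener probability at most $e^{-2D}$, and $Q$ has density at most $e^D$. ∎

**Proof of Lemma A.2.** Take $L=1$, $\chi=e^{-H}d\pi/d\gamma$ and $D=H$. Simulate $X$ under $Q$ with steps $\Delta=\min\{\rho(1-s),1-\sigma^2-s\}$, where $\rho=c/(H\lambda)$. There are at most $3H\lambda^2/c$ steps.

At each step, a private coin selects $\{R\le e\}$ or $\{R>e\}$ with its probability under $R\gamma$. In the first case, read directions $g$ and accept each with probability $R(g)\mathbf 1\{R(g)\le e\}/e$, until one is accepted. It receives the coefficient $\sqrt\Delta$, and the others receive zero. In the second case, generate the increment privately and declare failure. The increment has the exact law, and a step reads at most $e$ directions in expectation.

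Generate the last increment, of duration $\sigma^2$, privately, and put $x=X_1$. By Lemma A.1(i) and (ii), for small $c$ the failure probability is at most
$$e^{-H}+(3H\lambda^2/c)\,e^{-\lambda/(64c)}\le2\sigma.$$
Without failure, $\hat x=X_{1-\sigma^2}$, and Lemma A.1(iii) finishes the proof. ∎

**Proof of Theorem 3.3.** Choose scales $r_l\le1$ for which $B$ has probability at least $e^{-D}$. Scaling by these factors increases neither distances nor coefficient norms, so we may assume that all $r_l=1$. Take $\chi=\mathbf 1_B$ and
$$
\lambda=4\Lambda,\quad \sigma=e^{-\lambda},\quad p=\lceil C\lambda/\varepsilon^2\rceil,\quad \beta=\sqrt p-4\sqrt\lambda,\quad q=pL\lambda/\varepsilon,\quad \rho=q/D.
$$
Then $p\le(1+\varepsilon)\beta^2$. The hypothesis on $D$ gives $\rho\le\frac12$ and $H:=8q+\lambda\le D$.

*The rule.* In layer $l$, simulate $X$ under $Q$ on $[l-1,l-\sigma^2]$ with steps
$$\Delta=\min\{\beta^2/|v_s|^2,\ \rho(l-s),\ l-\sigma^2-s\}.$$
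The last increment of the layer, of duration $\sigma^2$, is generated privately. Write $b=\sqrt\Delta\,v_s=|b|u$ with $|u|=1$, and let $\gamma_b=N(b,I)$ and $\nu=R\gamma$. Each normalized increment is produced as follows, and its coefficients are then multiplied by $\sqrt\Delta$.

1. Read a module $G\in\mathbb R^{d\times p}$, put $h=G^\top u$, and draw $\zeta\sim N(|b|,1)$ privately. If $|\zeta|\le|h|$, choose a unit vector $a$, depending only on $(h,\zeta)$, with $\langle h,a\rangle=\zeta$. Otherwise take a fixed unit vector $a$ and declare failure. Since $(I-uu^\top)G$ is independent of $h$, the vector $x=\zeta u+(I-uu^\top)Ga$ has law $\gamma_b$. Without failure, $x=Ga$.

2. Accept $x$ with probability $\min\{1,(d\nu/d\gamma_b)(x)\}$. A rejection has probability $\vartheta=\mathrm{TV}(\nu,\gamma_b)$, and the module then receives zero coefficients.

3. After a rejection, sample from $(\nu-\gamma_b)_+/\vartheta$. Let $\nu'$ be the restriction of $(\nu-\gamma_b)_+$ to $\{R\le e^{8q}\}$. A private coin selects $\nu'$ or the remainder in proportion to their masses. If it selects the remainder, or if $\nu'$ has mass below $\sigma$, sample privately and declare failure. Otherwise, normalized $\nu'$ has density at most $e^H$, and we call Lemma A.2. We pad the call with unused directions to a multiple of $p$.

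Every increment has conditional law exactly $\nu$, so the simulated $W$ lies in $B$ almost surely. Each step uses squared coefficient norm at most $\Delta$. Thus Assumptions 3.1 and 3.2 hold.

*Discretization.* Let $\bar v$ be the drift frozen at the start of each step. Put $S=\int|v-\bar v|^2$ and $\mathcal E=\int|\bar v|^2$, both integrated over the steps. Inside a step, $\Delta\le2\rho(l-s)$. The martingale property, integration by parts, (6) and Lemma A.1(i) give
$$
\mathbb ES\le2\rho\sum_l\int_{l-1}^{l-\sigma^2}(l-s)\,d\,\mathbb E|v_s|^2
\le2\rho\sum_l\Big(\sigma^2\mathbb E|v_{l-\sigma^2}|^2+\mathbb E\int_{l-1}^l|v|^2\Big)\le8Lq.
\tag{7}
$$
Jensen's inequality gives $\mathbb E\mathcal E\le2D$.

By (6), $\int v\cdot dZ+\frac12\int|v|^2\le D$. The exponential martingale inequality gives, with probability at least $1-\delta/10$,
$$-\int v\cdot dZ\le\frac\varepsilon2\int|v|^2+\frac{\log(10/\delta)}\varepsilon.$$
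By (7) and Markov's inequality, $S\le\varepsilon^2D$ with probability at least $1-\delta/10$. On these two events, the triangle inequality in $L^2$ yields $\mathcal E\le(2+C\varepsilon)D$.

*Number of directions.* Let $N$ be the number of steps. At most $\mathcal E/\beta^2$ steps have $\Delta=\beta^2/|v_s|^2$. At most $3L\lambda/\rho=3\varepsilon D/p$ steps are of the other two kinds. Hence $\mathbb EN\le D$, and $pN\le(2+C\varepsilon)D$ on the events above.

By Girsanov's theorem and data processing, $\mathrm{KL}(\nu\|\gamma_b)$ is at most half the conditional expectation of $\int|v-\bar v|^2$ over the step. Pinsker's inequality and (7) give $\mathbb E\sum\vartheta^2\le2Lq$. By Cauchy–Schwarz, the expected number of rejections is at most $\sqrt{2LqD}$.

Each rejection costs at most $Cq\lambda^2$ directions in expectation, including padding. With probability at least $1-\delta/10$, their total cost is at most $Cq^{3/2}\lambda^2\sqrt{LD}/\delta$. Since $q\le CL\lambda^2/\varepsilon^3$, the hypothesis on $D$ makes this at most $\varepsilon D$. Thus $P\le(2+C\varepsilon)D$.

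*Accuracy.* In each step, the following events have total conditional probability at most $7\sigma$: $|\zeta|>|h|$; a draw from a $\nu'$ of mass below $\sigma$; an inaccurate call of Lemma A.2. By Lemma A.1, some increment has $R>e^{8q}$ with probability at most $e^{-D}+e^{-q}\mathbb EN$. The last increments of the layers obey the bound in Lemma A.1(iii) except with probability $Le^{-D}$. These probabilities sum to less than $\delta/2$.

Outside all the exceptional events, $N\le D$, and the trained weights differ from $W$ by at most $(N+L)\sigma(\sqrt d+2\sqrt D)\le m$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## B. Proof of Theorem 3.4 and Proposition 3.5

We may assume $B\ne\mathbb R^d$. We use four standard facts.

- The Gaussian log-Sobolev inequality: if $\gamma'=N(b,I)$ and $\nu=e^{-\omega}\gamma'$ is a probability measure, then $\mathrm{KL}(\nu\|\gamma')\le\frac12\mathbb E_\nu|\nabla\omega|^2$.
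- The Brascamp–Lieb inequality: if $\omega$ is also convex, then $\operatorname{Var}_\nu g\le\mathbb E_\nu|\nabla g|^2$.
- Gaussian concentration: if $\gamma(S)\ge e^{-q}$, then $\Pr[\operatorname{dist}(\xi,S)>\sqrt{2q}+\sqrt{2s}]\le e^{-s}$.
- A $\chi^2_P$ variable exceeds $P+2\sqrt{Ps}+2s$, or falls below $P-2\sqrt{Ps}$, with probability at most $e^{-s}$ each.

**Lemma B.1.** *The function $V_t$ is smooth and convex, and*
$$
\nabla^2V_t\preceq I/t,\qquad \tfrac t2|\nabla V_t|^2+\tfrac14\|t\nabla^2V_t\|_F^2\le V_t,\qquad \operatorname{dist}(w,B)^2\le2tV_t(w).
$$

**Lemma B.2.** *Fix $w$, $0<r^2<t$ and $s\ge1$, and suppose that $\rho=r^2/(t-r^2)\le\frac18$. Write $V=V_t(w)$ and $r\nabla V_t(w)=\beta u$, with $\beta\ge0$ and $|u|=1$. Let $\xi$ be standard Gaussian on $u^\perp$. With probability at least $1-3e^{-s}$, for all $\zeta\in\mathbb R$,*
$$
\Big|V_{t-r^2}\big(w+r(\xi-\zeta u)\big)-V+\frac{\zeta^2}2-\frac{(\zeta-\beta)^2}2\Big|
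\le\frac{(\zeta-\beta)^2}4+50\rho\big(\rho V+\sqrt{Vs}+s\big).
\tag{8}
$$

**Proof of Lemma B.1.** Convexity follows from Prékopa's theorem. Let $\pi$ be $\gamma$ conditioned on $w+\sqrt t\,\xi\in B$. Differentiation shows that $\pi$ has mean $-\sqrt t\,\nabla V_t$ and covariance $I-t\nabla^2V_t$. The eigenvalues $c_i$ of this covariance therefore lie in $(0,1]$. Gaussians maximize entropy at a given covariance, so
$$
V_t=\mathrm{KL}(\pi\|\gamma)\ge\frac t2|\nabla V_t|^2+\frac12\sum_i(c_i-1-\log c_i)\ge\frac t2|\nabla V_t|^2+\frac14\sum_i(1-c_i)^2 .
$$
The distance bound follows by enclosing $B$ in a half-space. ∎

**Proof of Lemma B.2.** Put $b=\beta u$, $f(x)=V_{t-r^2}(w+rx)$ and
$$\omega(x)=f(x)-V-\langle b,x\rangle-\beta^2/2.$$
The left side of (8) is $|\omega(\xi-\zeta u)|$. The measure $\nu$ of (2) equals $e^{V-f}\gamma=e^{-\omega}\gamma'$, where $\gamma'=N(-b,I)$.

By Lemma B.1, $0\preceq\nabla^2\omega\preceq\rho I$ and $\|\nabla^2\omega\|_F^2\le4\rho^2f$. The reconciliation identity (2) says that $\mathbb E_\nu\nabla\omega=0$. Also $\mathbb E_\nu f\le V$, because $\mathrm{KL}(\nu\|\gamma)\ge0$.

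Put $y=\rho\sqrt V$. Applying Brascamp–Lieb to the coordinates of $\nabla\omega$ gives $\mathbb E_\nu|\nabla\omega|^2\le4y^2$. Applying it to $\omega$, and using log-Sobolev, gives
$$\operatorname{Var}_\nu\omega\le4y^2,\qquad 0\le-\mathbb E_\nu\omega\le2y^2 .$$
By Chebyshev's inequality, the closed set
$$S=\{|\nabla\omega|\le4y,\ |\omega|\le2y^2+4y\}$$
has $\nu(S)\ge\frac12$. Hence $\gamma'(S)\ge\frac12e^{-2y^2-4y}\ge e^{-2(y+1)^2}$.

Let $\zeta'\sim N(0,1)$ be independent of $\xi$, so that $\xi+(\zeta'-\beta)u\sim\gamma'$. With probability at least $1-3e^{-s}$, this point is within $2(y+1)+\sqrt{2s}$ of $S$, and $|\zeta'|\le\sqrt{2s}$. On this event, for every $\zeta$,
$$\operatorname{dist}(\xi-\zeta u,S)\le\ell:=|\zeta-\beta|+2y+5\sqrt s.$$
Taylor's formula at a nearest point of $S$ gives
$$
|\omega(\xi-\zeta u)|\le2y^2+4y+4y\ell+\tfrac\rho2\ell^2\le\tfrac14(\zeta-\beta)^2+43y^2+24y\sqrt s+50\rho s.
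$$
The last step uses $4y|\zeta-\beta|\le(\zeta-\beta)^2/8+32y^2$ and $\rho\le\frac18$. This proves (8). ∎

In the remaining proofs, set
$$s=10p\Lambda=10\kappa^2P,\qquad Y_k=V_{t_k}(w_k)+P,\qquad \tau_k=\log(t_{k-1}/t_k).$$
Then $\kappa\le\frac18$ and $\sum_k\tau_k\le2\Lambda$. Write $\rho_k=|a_k|^2/t_k$, so that $\tau_k=\log(1+\rho_k)$. If $\rho_k\le\kappa$, the last term of (8) is at most $400\kappa\tau_kY_{k-1}$. If $\rho_k\ge\kappa$, then $\tau_k\ge\kappa/2$.

**Proof of Proposition 3.5.** The value $T\le1$ is not known in advance, but it takes at most $e^{2\Lambda}$ values. Fix one of them and define $t_k$ from it. These times are now adapted. If $t_{k-1}<\sigma^2$, let $u_k$ be a fixed unit vector.

Condition on the private randomness and on $G_1,\dots,G_{k-1}$. Fix a nonzero grid vector $a$ with $|a|^2\le t_{k-1}-\sigma^2$. There are at most $(3/\sigma^2)^p\le e^{3p\Lambda}$ such vectors. The vector $G_ka/|a|$ is standard Gaussian. Write it as $\xi-\zeta u_k$, where $\zeta=-\langle h_k,a\rangle/|a|$.

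If the corresponding $\rho$ is at most $\kappa$, Lemma B.2 shows that, except with probability $3e^{-s}$, the potential drops by at most $\zeta^2/2+400\kappa\tau_kY_{k-1}$. If $\rho>\kappa$, we use
$$\mathbb E\,e^{-V_{t_{k-1}-|a|^2}(w_{k-1}+G_ka)}=e^{-V_{t_{k-1}}(w_{k-1})}.$$
By Markov's inequality, except with probability $e^{-s}$, the drop is at most $s\le20\kappa\tau_kP$.

A union bound over $T$, $k$ and $a$ has total probability at most $3e^{6p\Lambda-s}\le\delta/4$. Outside this event, the actual steps of the rule satisfy
$$
Y_k\ge(1-400\kappa\tau_k)Y_{k-1}-\tfrac12|h_k|^2\cos^2\theta_k .
\tag{9}
$$

For each fixed $T$, the vectors $h_k$ are independent standard Gaussians, so $\sum_k|h_k|^2\sim\chi^2_P$. A second union bound gives $\sum_k|h_k|^2\le(1+C\kappa)P\le2P$, except with probability $\delta/4$.

If the $m/2$-ball around $w_K$ lies in $B$, then $t_K\le2\sigma^2$ and Markov's inequality give $V_{t_K}(w_K)\le\log2$. The multipliers in (9) lie in $[0,1]$, and their product is at least $1-800\kappa\Lambda\ge\frac12$. Iterating (9) yields
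$$
(1-800\kappa\Lambda)\big(V_T(0)+P\big)\le P+\log2+\tfrac12\sum_k|h_k|^2\cos^2\theta_k .
$$
The right side is at most $3P$, so $2V_T(0)\le\sum_k|h_k|^2\cos^2\theta_k+C\kappa\Lambda P$. Since $V_T(0)\ge D(B)$, inequality (4) follows. ∎

**Proof of Theorem 3.4(b).** Multiply every coefficient by $1-2\sigma^2$ and round it toward zero to a multiple of $\sigma^2$. The resulting rule is forward-only and meets the conditions of Proposition 3.5. The coefficient vector changes by at most $3\sigma^2\sqrt P$.

With probability at least $1-\delta/2$, we have $\sum_k\|G_k\|_F^2\le2dP/\delta$. Then $w_K$ changes by at most $3\sigma^2P\sqrt{2d/\delta}\le m/2$. If the original rule succeeded with probability greater than $\delta$, inequality (4) would hold with positive probability. This contradicts $(1+\eta)P<2D(B)$. ∎

**Proof of Theorem 3.4(a).** If $t_0\le\sigma^2$, Lemma B.1 gives $\operatorname{dist}(0,B)\le m$. Assume $t_0>\sigma^2$. After the rule stops, define $h_k$ using a fixed unit vector.

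Given the past and $h_k$, we have $G_ka_k=r_k(\xi-|h_k|u_k)$ with $\xi$ standard Gaussian on $u_k^\perp$. Also $\rho_k\le\kappa$. With probability at least $1-\delta$, the following all hold: (8) at every step with $\zeta=|h_k|$; $|h_k|^2\le5s$ for every $k$; and $\sum_k|h_k|^2\ge(1-3\kappa)P$. Then
$$
Y_k\le(1+400\kappa\tau_k)Y_{k-1}-\tfrac12|h_k|^2+\tfrac34(|h_k|-\beta_k)^2,
$$
where $\beta_k=r_k|\nabla V_{t_{k-1}}(w_{k-1})|\le|h_k|$.

If the first term in (3) is the minimum, the last term above vanishes. If the second is the minimum, then $\rho_k=\kappa$, and the last term is at most $4s\le80\kappa\tau_kP$. The third is the minimum at most once, at cost at most $4s$. Since $Y_0\le3P/2$, iteration gives, at every step up to stopping,
$$
0\le V_{t_k}(w_k)\le\tfrac12(1-\eta)P+C'\kappa\Lambda P-\tfrac12\sum_{j\le k}|h_j|^2 .
$$

Take the constant in $\eta=C\kappa\Lambda$ large compared with $C'$. If $t_K>\sigma^2$, the right side is negative at $k=K$, which is impossible. So the rule stops at some $k$ with $t_k=\sigma^2$ and $V_{\sigma^2}(w_k)\le P$. Lemma B.1 gives $\operatorname{dist}(w_K,B)\le\sigma\sqrt{2P}\le m$. ∎

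## C. Proof of Proposition 3.6

Let $B$ be the closed set of weights whose $m$-ball lies in $F$. In the coefficient ball of each layer, take a net of nonzero vectors with radius $\epsilon=m/(2\sqrt{dP_0})$. The product net has at most $(3/\epsilon)^{P_0}$ points.

With probability at least $1/4$, suitable coefficients exist and $\sum_j|g_j|^2\le4dP_0$. Moving to a nearest net point then changes the weights by at most $m$, so that net point gives weights in $B$.

Some fixed net point therefore gives weights in $B$ with probability at least $\frac14(\epsilon/3)^{P_0}$. For a fixed net point, the layers are independent Gaussians with scales in $(0,1]$. Hence $D(B)\le CP_0\Lambda_0$.

Apply Theorem 3.3 with $\varepsilon=1/4$ and $D=C'P_0\Lambda_0+C'(L\Lambda_0/\delta)^{11}$. Its hypothesis holds for large $C'$, because $\Lambda\le C\Lambda_0+\log C'$. Weights within distance $m$ of $B$ lie in $F$. ∎

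## D. Proof of Proposition 3.7

For $w\in\mathbb R^{n+1}$, let $s$ be $\alpha$ times its coordinate along $e_0$, and let $v\in\mathbb R^n$ hold the other coordinates. Up to a constant,
$$
\mathcal L=-ns+\sum_{j,\pm}q(s\pm v_j),\qquad q(x)=\log\cosh(x/2).
$$
Replace $q$ outside $[-1,1]$ by its quadratic extension, so that $\frac16\le q''\le\frac14$ everywhere. We analyze (5) for this modified loss and check that the modification is never reached.

Let $g_k^\top$ be the $e_0$ row of $G_k$, and let $H_k$ hold the other rows. Write $(s_k,v^{(k)})$ for the iterates. By standard Gaussian bounds, the following hold except with probability $CKe^{-cp}\le\delta$:

- All singular values of every $H_k$ lie in $[\sqrt n/2,2\sqrt n]$.
- $\sqrt p/2\le|g_k|\le2\sqrt p$ for every $k$.
- $|H_K^\top v^{(K-1)}|\le2\sqrt p\,|v^{(K-1)}|$.

*The signal stays small.* Put $\vartheta=n/(n+\lambda)$ and $A_k^2=\sum_{i\le k}|a_i|^2$. The objective of module $k$ is $(n/12+\lambda)$-strongly convex. Its minimizer therefore lowers $\mathcal L$ by at least $(n+\lambda)|a_k|^2/24$. Summing over modules gives
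$$
\frac{n+\lambda}{24}A_k^2+\sum_{j,\pm}q\big(s_k\pm v^{(k)}_j\big)\le ns_k\le2n\alpha\sqrt P\,A_k .
$$
Thus $A_k\le48\vartheta\alpha\sqrt P$ and
$$
0\le s_k\le96\vartheta\alpha^2P<\vartheta\alpha/25 .
\tag{10}
$$
Since $q(x)\ge x^2/12$, every argument $x=s_k\pm v_j^{(k)}$ satisfies $x^2\le12ns_k<1$. The iterates are therefore also the unique minimizers for the original convex loss.

*Correct classification needs a larger signal.* Suppose no point is misclassified, so that $|v_j^{(K)}|\le s_K$ for all $j$. The projection of $v^{(K-1)}$ onto the range of $H_K$ has norm at most $4\sqrt{p/n}\,|v^{(K-1)}|\le|v^{(K-1)}|/2$. Hence $|v^{(K-1)}|\le2|v^{(K)}|$. It follows that $|H_Ka_K|\le3\sqrt n\,s_K$ and $|a_K|\le6s_K$.

At $w_K$ we have $|\partial_s\mathcal L|\ge n/2$ and $|\partial_{v_j}\mathcal L|\le s_K/2$. The optimality condition of module $K$ is
$$\lambda a_K+\alpha(\partial_s\mathcal L)g_K+H_K^\top\nabla_v\mathcal L=0.$$
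It gives $\alpha n/4\le(6\lambda+n)s_K$, so $s_K\ge\vartheta\alpha/24$. This contradicts (10). ∎

## E. Others

**Limitations.**

1. All results concern Gaussian random bases and fitting the training set. They do not cover ordinary dense parametrizations, and we report no experiments.
2. The rule in Theorem 3.3 uses posterior quantities that may be hard to compute. It knows the downstream architecture and chooses how many parameters each layer receives.
3. The matching lower bound is proved for the linearized network with a convex target and $K\gg\Lambda^3$ equal modules. We do not determine the threshold for a bounded number of modules or for nonconvex targets.
4. The optimal local losses couple the training examples in general. They reduce to per-example losses for orthonormal inputs.
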